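\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Three Observations Are Necessary and Sufficient\\ for Deterministic Sequential Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Agents with binary private signals take turns guessing a binary state. If they cooperate, they can make the probability of a wrong guess tend to zero. This is known to be possible without randomization when each agent sees the whole history, and with randomization when each agent sees only two predecessors.

How much must the agents see if they cannot randomize? We show that the answer is exactly three predecessors. No deterministic protocol learns on any network of in-degree two. With in-degree three, there is a deterministic protocol in which agent $n$ errs with probability $O(1/n)$, an order that cannot be improved even with randomization and the whole history.

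We also determine how far back the agents must look. If agent $n$ sees only the last $w(n)$ actions, where $w$ grows regularly and sublinearly, then the optimal deterministic error is $(1+o(1))/w(n)$, whatever the quality of the signals. Three observations per agent attain this too.
\end{abstract}

\section{Introduction}

People who learn from the choices of others seldom get to see more than a few of those choices. In the standard model of sequential learning, agents $1,2,\ldots$ try in turn to guess a state $\theta\in\{0,1\}$. Agent $n$ has a noisy private signal $s_n$, sees some earlier guesses, and announces her own guess $a_n$. There is \emph{asymptotic learning} if the error $e_n=\Pr[a_n\ne\theta]$ tends to zero.

Selfish agents who see the whole history fall into a herd and fail to learn~\cite{banerjee,bhw}. Cooperative agents can do better by occasionally revealing their signals, at times chosen by coin tosses. Drakopoulos, Ozdaglar and Tsitsiklis~\cite{dot} showed that with coins it is enough for each agent to see her two immediate predecessors. Cheng, Hann-Caruthers and Tamuz~\cite{cht} showed that the coins can be dispensed with, by letting the signals revealed so far select the next agent to reveal. Their agents need access to the whole history in order to find out who has been selected.

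We ask how much observation is needed to replace the coins. A protocol has \emph{degree} $d$ if every agent observes at most $d$ predecessors, who are fixed in advance. As in~\cite{cht}, signals are binary, with an arbitrary known distribution that is informative and bounded.

\begin{theorem}
\label{thm:main}
There is a deterministic protocol of degree $3$ with $e_n=O(1/n)$. No deterministic protocol of degree $2$ achieves asymptotic learning.
\end{theorem}

No protocol at all has $e_n=o(1/n)$ (Lemma~\ref{lem:rate}). So the third observation takes the agents from no learning to learning at the best possible order.

The three observed agents may lie far in the past, and our second result says exactly what it costs to keep them close. A protocol has \emph{window} $w$ if agent $n$ observes only agents $i\ge n-w(n)$. Call $w:\NN\to(0,\infty)$ \emph{regular} if $w(n)$ tends monotonically to infinity and $w(n)/n$ tends monotonically to zero. Examples are $\log(n+1)$, $\sqrt n$ and $n/\log(n+1)$.

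\begin{theorem}
\label{thm:window}
No deterministic protocol with a bounded window achieves asymptotic learning. For regular $w$, every deterministic protocol with window $w$, of any degree, satisfies
\[
\limsup_{n\to\infty}\, w(n)\,e_n\ \ge\ 1,
\]
and equality holds for some deterministic protocol with window $w$ and degree $3$.
\end{theorem}

The constant $1$ does not depend on the signals. Our last result shows that the need for a third observation is specific to deterministic agents facing a binary choice.

\begin{theorem}
\label{thm:two}
Error $O(1/n)$ is attainable with degree $2$ in each of the following cases.
\begin{enumerate}
\item[(a)] The agents may randomize. A window of size $O(\log n)$ is then enough.
\item[(b)] The agents are deterministic, but there are $M\ge3$ states and $M$ corresponding actions.
\end{enumerate}
\end{theorem}

In particular, with a suitable logarithmic window the optimal error has order $1/n$ with coins, and order $1/\log n$ without them.

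The common source of these results is that deterministic agents cannot break unanimity. An agent who departs from a unanimous history for one value of her signal does so with constant probability, which is too often if that history is likely. A successful protocol must therefore keep some disagreement alive forever. Ours maintains a single dissenter at a random position, and the randomness of that position takes the place of the coins. Keeping one dissenter in every window costs $1/w(n)$ per agent. Handing the role on reliably requires agents who react negatively to a predecessor, and we will see that this takes three observations.

Two questions remain open. Can selfish agents learn in equilibrium on a fixed network of bounded degree? And which fixed networks admit a deterministic protocol that learns?

\subsection{Related Work}
Herding was introduced in~\cite{banerjee,bhw}, the role of bounded signals was identified in~\cite{ss}, and general observation networks were studied in~\cite{adlo}. The papers closest to ours are~\cite{cht} and~\cite{dot}. The deterministic protocol of~\cite{cht} is shown there to have error $O(n^{-\eps^2})$, for a constant $\eps$ that depends on the signals. Its agent $n$ consults about $\log_2 n$ actions, chosen adaptively among linearly many. We take from that paper the idea of using signals to choose who will reveal next. The protocol of~\cite{dot}, which builds on Cover's finite-memory tests~\cite{cover}, has window $2$ and is randomized. Each of Theorems~\ref{thm:main} and~\ref{thm:window} shows that this randomization cannot be removed.

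Peres, R\'acz, Sly and Stuhl~\cite{prss} found the optimal error, of order $1/n$, when the whole history is visible and each agent independently at random either reveals her signal or acts as a Bayesian. Sugano~\cite{sugano} recently constructed fixed networks on which selfish agents learn from bounded signals. There too, somebody responds to her signal after every history, and the history decides who. Those networks have unbounded degree, and the error is shown to be $o(\exp(-(\log n)^\alpha))$ for all $\alpha<1$. Our lower bounds apply in particular to pure equilibria of selfish agents with binary signals.

Our construction borrows two devices: a tournament whose tests become more careful towards the root, as in~\cite{frpu}, and rounding by cumulative weights, as in the interval algorithm of~\cite{hh}.

\section{Model}
\label{sec:model}
The state $\theta$ takes each of the values $0$ and $1$ with positive probability. We write $\Pr_\theta$ for probability conditioned on the state. Given $\theta$, the signals $s_1,s_2,\ldots$ are independent Bernoulli variables with parameter $q_\theta$, where $0<q_0<q_1<1$. Fix $\eps>0$ such that $\eps\le q_0$, $q_1\le1-\eps$ and $q_1-q_0\ge2\eps$.

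A \emph{deterministic protocol} specifies, for each $n$, a set $B_n\subseteq\{1,\ldots,n-1\}$ and a $\{0,1\}$-valued function $f_n$. Agent $n$ plays
\[
a_n=f_n\big((a_i)_{i\in B_n},\,s_n\big).
\]
In a \emph{randomized} protocol, $f_n$ may also depend on independent private coins. The protocol has degree $d$ if $|B_n|\le d$ for all $n$. It has window $w$ if every $B_n$ is contained in
\[
W_n=\{i\in\NN:\ n-w(n)\le i<n\}.
\]
The sets $B_n$, the functions $f_n$ and all implied constants may depend on $q_0$ and $q_1$.

\begin{definition}[Asymptotic Learning]
Let $e_n=\Pr[a_n\ne\theta]$ and $e_n^\theta=\Pr_\theta[a_n\ne\theta]$. A protocol achieves asymptotic learning, or \emph{learns}, if $e_n\to0$. Equivalently, $e_n^0\to0$ and $e_n^1\to0$.
\end{definition}

We will often use that a nonempty event determined by $m$ signals has probability at least $\eps^m$ in each state.

\section{Obstacles to Deterministic Learning}
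\label{sec:lower}

Two facts explain the shape of our protocol and give the negative halves of Theorems~\ref{thm:main} and~\ref{thm:window}. Both concern an arbitrary deterministic protocol. Call agent $n$ \emph{monotone} if, for each value of her signal, $f_n$ is nondecreasing in the actions she observes.

\medskip
{\bf Fact 1.} If all but finitely many agents are monotone, then the protocol does not learn.

\begin{proof}
Let all agents after $m$ be monotone. Let $E$ be the event $s_1=\cdots=s_m=0$, and let $b_1,\ldots,b_m$ be the first $m$ actions on $E$. For $n>m$ define recursively $b_n=\min_s f_n(b,s)$, where $f_n(b,s)$ stands for $f_n((b_i)_{i\in B_n},s)$. By induction, on $E$ we have
\[
a_n\ \ge\ f_n(b,s_n)\ \ge\ b_n\qquad\text{for all }n>m.
\]
So if $f_n(b,s)=1$ for some $s$, then $e_n^0\ge\eps^{m+1}$. If the protocol learns, there is therefore an $m'\ge m$ with $f_n(b,0)=f_n(b,1)=0$ for all $n>m'$. Some choice of the first $m'$ signals produces the actions $b_1,\ldots,b_{m'}$, and after these everybody plays $0$. Hence $e_n^1\ge\eps^{m'}$ for all $n>m'$, a contradiction.
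\end{proof}

{\bf Fact 2.} Suppose that the protocol learns and has window $w$, where $n-w(n)$ is eventually nondecreasing. Then in each state, the probability that some agent in $W_n$ is wrong tends to $1$.

\begin{proof}
Fix $\theta$, and let $U_n$ be the event that all agents in $W_n$ play $\theta$. Suppose that $\Pr_\theta[U_n]\ge\gamma>0$ for infinitely many $n$. Take such an $n$ so large that $e_m^\theta<\gamma\eps$ and $m-w(m)\ge n-w(n)$ for all $m\ge n$.

We show by induction that on $U_n$ every agent $m\ge n$ plays $\theta$. On $U_n$, agent $m$ observes only the action $\theta$. If some signal made her play $1-\theta$ after this observation, we would have $e_m^\theta\ge\gamma\eps$. So she plays $\theta$. But $U_n$ also has positive probability in state $1-\theta$, so there is no learning in that state.
\end{proof}

\begin{lemma}
\label{lem:two}
No deterministic protocol of degree $2$ learns.
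\end{lemma}
\begin{proof}
Suppose that one does. If $B_n\subseteq\{1,\ldots,\ell\}$, then $a_n$ is determined by at most $\ell+1$ signals, so $e_n^\theta\ge\eps^{\ell+1}$ for some $\theta$. Hence $B_n$ is eventually nonempty and $\max B_n\to\infty$.

Choose $m$ such that $e_i^0,e_i^1\le1/4$ for all $i>m$. Let $i=\min B_n$ and $j=\max B_n$, which may coincide. For all large $n$ we have $j>m$, $e_j^\theta\le\eps^m/2$ and $e_n^\theta<\eps^{m+1}/2$ for both $\theta$. There are two cases.
\begin{enumerate}
\item If $i>m$, then $\Pr_\theta[a_i=a_j=\theta]\ge1/2$. As $e_n^\theta<\eps/2$, agent $n$ must play $\theta$ after this observation, whatever her signal. A Boolean function of at most two bits that respects unanimity is nondecreasing, because $01$ and $10$ are incomparable. So agent $n$ is monotone.
\item If $i\le m$, let $x$ be any value that $a_i$ can take. Then $\Pr_\theta[a_i=x,\,a_j=\theta]\ge\eps^m/2$, and so $f_n(x,\theta,s)=\theta$ for all $\theta$ and $s$. Thus $a_n=a_j$ always. We may replace $f_n$ by the monotone rule of copying $j$ without changing any action.
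\end{enumerate}
This contradicts Fact 1.
\end{proof}

\begin{lemma}
\label{lem:window-lower}
No deterministic protocol with a bounded window learns. If $w$ is regular, every deterministic protocol with window $w$ has $\limsup_n w(n)e_n\ge1$.
\end{lemma}
\begin{proof}
For regular $w$ we have $w(n+1)-w(n)\le w(n)/n\to0$. So Fact 2 applies to both constant and regular windows, and for a protocol that learns it gives $\sum_{i\in W_n}e_i\ge1-o(1)$. For constant $w$ this contradicts $e_i\to0$. For regular $w$, some $i\in W_n$ has $e_i\ge(1-o(1))/w(n)$, while $w(i)\ge w(n)\,i/n=(1-o(1))w(n)$. Finally, if $w$ is regular and the protocol does not learn, the limit superior is infinite.
\end{proof}

These arguments apply to any finite set of signals that are all possible in both states, with $\eps$ the smallest probability of a signal. We also record the benchmark for the rate, which was proved in~\cite{prss} for the protocols considered there.

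\begin{lemma}
\label{lem:rate}
No protocol, deterministic or randomized, has $e_n=o(1/n)$.
\end{lemma}
\begin{proof}
Fix a history of actions. Let $\alpha_s$ be the probability that the next agent plays $1$ on signal $s$, and put $\Delta=|\alpha_1-\alpha_0|$. In state $\theta$ she plays $1$ with probability $p_\theta=(1-q_\theta)\alpha_0+q_\theta\alpha_1\in[\eps\Delta,1-\eps\Delta]$. The Kullback--Leibler divergence between the two laws of her action is zero if $\Delta=0$, and otherwise it is at most
\[
\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{\Delta^2}{\eps\Delta/2}\le\frac{2p_0}{\eps^2}.
\]
By the chain rule, the laws $P,Q$ of $(a_1,\ldots,a_n)$ in states $0,1$ satisfy $D(P\|Q)\le2\eps^{-2}\sum_{i\le n}e_i^0$. The Bretagnolle--Huber inequality~\cite{bh} states that $P(A)+Q(A^c)\ge\frac12\exp(-D(P\|Q))$ for every event $A$. If $e_n=o(1/n)$, then $D(P\|Q)=o(\log n)$, and $A=\{a_n=1\}$ gives $e_n^0+e_n^1\ge n^{-o(1)}$, a contradiction.
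\end{proof}

\section{Our Protocol of Degree Three}
\label{sec:protocol}

The protocol runs in stages. At the start of a stage there is a \emph{consensus}, which is probably correct, and a group of $N$ agents of whom exactly one has contradicted it. This dissent climbs a binary tree and is tested against fresh signals at every level. If it passes all the tests, the consensus changes. In either case the role of dissenter then moves to a random member of a new group. A node high in the tree can be reached from many leaves, but a mistaken dissent rarely gets that far. As a result the stage uses $O(N)$ agents, each of whom errs with probability $O(1/N)$.

\paragraph{Programs.}
We describe the protocol as a fixed list of instructions acting on \emph{registers}, each of which holds an action. Every instruction is carried out by a new agent. She reads at most three registers, by observing the agents who last wrote them, and her action becomes the new content of one register. The list does not branch, so this defines a deterministic protocol of degree $3$. A register is \emph{live} from when it is first written until it is discarded. Discarding and renaming use no agents.

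One register, $c$, holds the consensus. The others are called \emph{flags}. The \emph{value} of a flag that holds the action $a$ is $a\oplus c$, and the flag is \emph{raised} if its value is $1$. In formulas, the name of a flag stands for its value. Let $\phi$ be a Boolean function of $c$, of at most two flags, and of the acting agent's signal $s$. The instruction $x\gets\phi$ tells her to play $c\oplus\phi$ and store this action in $x$. In state $\theta$ she errs with probability at most
\begin{equation}
\label{eq:error}
\Pr\nolimits_\theta[c\ne\theta]+\Pr\nolimits_\theta[c=\theta,\ \phi=1].
\end{equation}

\begin{definition}[Good Configuration]
A configuration of live registers $c,x_1,\ldots,x_N$ is \emph{$(N,\delta)$-good} if for every realization of the signals exactly one flag $x_T$ is raised, and for all $\theta$ and $j$,
\[
\Pr\nolimits_\theta[c\ne\theta]\le\frac1{N^2},\qquad \Pr\nolimits_\theta[c=\theta,\ T=j]\le\frac{1+\delta}N.
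\]
\end{definition}

Two agents who play $0$ and $1$ regardless of their signals form a $(1,\delta)$-good configuration.

\paragraph{Polls.}
Our one subroutine counts signals in unary. A \emph{poll of size $m$ on the flag $u$} first sets $y_0\gets u$ and $y_r\gets0$ for $1\le r\le m+1$. It then repeats the following $m$ times:
\[
g\gets u\wedge s;\qquad\text{for }r=m,m-1,\ldots,1:\quad t\gets y_{r-1}\wedge g,\quad y_r\gets y_r\vee t.
\]
The \emph{count} $X$ of the poll is the sum of the signals of the $m$ agents who write $g$. Given $\theta$, it has law $\mathrm{Bin}(m,q_\theta)$ and is independent of everything before the poll. If $u=1$, then at the end $y_r=[X\ge r]$ for $0\le r\le m+1$, where brackets denote an indicator. If $u=0$, every value written during the poll is $0$. The poll uses $O(m^2)$ instructions and $O(m)$ registers, which are discarded once its result has been used.

\paragraph{A stage.}
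Let $0<\delta\le1/10$ and $N\le N'\le2N$. Starting from an $(N,2\delta)$-good configuration, we perform three steps.

\medskip\noindent\emph{Step 1: challenge.}
Take a complete binary tree of height $H=\lceil\log_2N\rceil$, and process its nodes depth first, children before parents. Each node has its own flag $u$. At the $j$-th leaf set $u\gets x_j$, or $u\gets0$ if $j>N$. At an internal node set $u\gets u'\vee u''$, where $u',u''$ are the flags of its children, and discard these two.

Next, if the node has height $h$ (leaves have height $0$), run a poll on $u$ of size $m_h=(h+1)\lceil2/\eps^2\rceil$, and set
\begin{equation}
\label{eq:filter}
u\gets u\wedge[y_{r_h}\ne c],\qquad\text{where } r_h=\lceil m_h(q_0+q_1)/2\rceil.
\end{equation}
Let $v$ be the final flag of the root. The action it holds, $c'=c\oplus v$, is the new consensus.

\medskip\noindent\emph{Step 2: update.}
For each $j\le N$, one agent reads $c$, $v$ and $x_j$, plays $c'\oplus x_j$, and stores this action in $x_j$. We then discard the old consensus register and let $v$ take over its role. From now on values are measured against $c'$, so $x_T$ is still the only raised flag.

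\medskip\noindent\emph{Step 3: handover.}
Choose $L=L(\delta)$ so large that all point masses of $\mathrm{Bin}(L,q_0)$ and $\mathrm{Bin}(L,q_1)$ are at most $\delta/6$. For $b\in\{0,1\}$, $1\le j\le N$ and $0\le r\le L$, define the weight
\[
\omega_b(j,r)=\Pr\nolimits_b[c'=b,\ T=j]\cdot\Pr[\mathrm{Bin}(L,q_b)=r].
\]
Let $F_b(j,r)$ be the total $\omega_b$-weight of the pairs that strictly precede $(j,r)$ in lexicographic order, and let
\[
\pi_b(j,r)=\min\big\{N',\ 1+\lfloor N'F_b(j,r)\rfloor\big\}.
\]
These numbers are not random: they are determined by $q_0$, $q_1$ and the preceding instructions.

For $j=1,\ldots,N$ in turn, run a poll of size $L$ on $x_j$. Then, for every $r$ and $b$, execute
\[
t\gets(y_r\oplus y_{r+1})\wedge[c'=b],\qquad x'_{\pi_b(j,r)}\gets x'_{\pi_b(j,r)}\vee t,
\]
and afterwards discard $x_j$. Each new flag $x'_i$ is created by $x'_i\gets0$ just before it is first needed, or at the end of the step if it is never needed. The stage ends in the configuration $c',x'_1,\ldots,x'_{N'}$.

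\medskip
The positive halves of Theorems~\ref{thm:main} and~\ref{thm:window} both rest on the next lemma.

\begin{lemma}
\label{lem:main}
The stage ends in an $(N',\delta)$-good configuration. In each state, each of its agents errs with probability at most $(1+2\delta)/N+2/N^2$. There is a constant $K(\delta)$, independent of $N$ and $N'$, such that the stage has at most $K(\delta)N$ instructions and never more than $(1+2\delta)N'+K(\delta)$ live registers.
\end{lemma}

We prove it by treating the challenge and the handover separately. Put
\[
\mu=\frac{1+2\delta}N,\qquad \nu=\mu+\frac1{N^2}.
\]
Splitting according to whether $c=\theta$, we have for all $\theta$ and $j$
\begin{equation}
\label{eq:nu}
\Pr\nolimits_\theta[c'=\theta,\ T=j]\le\nu.
\end{equation}

\begin{lemma}
\label{lem:challenge}
We have $\Pr_\theta[c'\ne\theta]\le1/(4N^2)$. Every value $\phi$ written in Step 1 satisfies $\Pr_\theta[c=\theta,\ \phi=1]\le\mu$.
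\end{lemma}
\begin{proof}
Define the \emph{verdict} of a node of height $h$ to be $[X\ge r_h]$, where $X$ is the count of its poll. Given $\theta$, the verdicts are independent of $(c,T)$. By Hoeffding's inequality, a verdict at height $h$ differs from $\theta$ with probability at most $\exp(-2m_h\eps^2)\le16^{-(h+1)}$.

By~\eqref{eq:filter}, the consensus changes exactly when all the verdicts on the path from leaf $T$ to the root differ from $c$. So a wrong consensus survives with conditional probability at most $\sum_{h\ge0}16^{-(h+1)}=1/15$. A correct consensus is overturned only if the verdict of the root is wrong, which has probability at most $16^{-(H+1)}\le1/(16N^4)$. Therefore
\[
\Pr\nolimits_\theta[c'\ne\theta]\le\frac1{15N^2}+\frac1{16N^4}\le\frac1{4N^2}.
\]

A value written at leaf $j$ is $0$ unless $T=j$, which gives the second claim for leaves. A value written at a node of height $h\ge1$ is $0$ unless $T$ is one of the $2^h$ leaves below it and the verdict of its child on the path to $T$ differs from $c$. The probability that this happens and $c=\theta$ is at most $2^h\mu\cdot16^{-h}\le\mu$.
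\end{proof}

\begin{lemma}
\label{lem:handover}
After Step 3 exactly one flag $x'_{T'}$ is raised, and $\Pr_\theta[c'=\theta,\ T'=i]\le(1+\delta)/N'$ for all $\theta$ and $i$. Throughout the step, at most $(1+2\delta)N'+4$ of the flags $x_j$ and $x'_i$ are live.
\end{lemma}
\begin{proof}
Let $X$ be the count of the poll on $x_T$. The expression $(y_r\oplus y_{r+1})\wedge[c'=b]$ equals $1$ exactly once, namely for $(j,r,b)=(T,X,c')$. So exactly one new flag is raised, and $T'=\pi_{c'}(T,X)$.

Consequently $\Pr_\theta[c'=\theta,\ T'=i]$ is the total $\omega_\theta$-weight of the pairs with $\pi_\theta(j,r)=i$. These pairs are consecutive, and their values of $F_\theta$ lie in $[(i-1)/N',\,i/N']$. Their total weight is thus at most $1/N'$ plus the weight of the last of them. Since $\nu\le3/N\le6/N'$, inequality~\eqref{eq:nu} shows that a single weight is at most $\nu\delta/6\le\delta/N'$.

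While $x_j$ is being processed, $N-j+1$ old flags are live. By~\eqref{eq:nu} we have $F_b(j,r)\le j\nu$ for both $b$, so every new flag created so far has index at most $1+jN'\nu$. As $N'\nu\ge1$, the sum of these two bounds is largest at $j=N$, where it equals
\[
2+NN'\nu=2+(1+2\delta)N'+N'/N\le(1+2\delta)N'+4.
\]
Once the old flags are gone, there are at most $N'$ flags to count.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Since $1/(4N^2)\le1/(N')^2$, the two lemmas show that the final configuration is $(N',\delta)$-good.

For the errors we apply~\eqref{eq:error}, with $c$ in Step 1 and with $c'$ in Steps 2 and 3. Its first term is always at most $1/N^2$. In Step 1 the second term is at most $\mu$, by Lemma~\ref{lem:challenge}. A value written to $x'_i$ is $0$ unless $T'=i$, so for such an instruction the second term is at most $(1+\delta)/N'\le\mu$. Every other instruction of Steps 2 and 3 belongs to a fixed index $j$ and writes the value $0$ unless $T=j$, so its second term is at most $\nu$ by~\eqref{eq:nu}. In all cases the error is at most $\mu+2/N^2$.

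Step 1 has $\sum_{h=0}^H2^{H-h}\,O((h+1)^2)=O(N)$ instructions, Step 2 has $N$, and Step 3 has $O(L^2N)$. Because the tree is processed depth first, Steps 1 and 2 have $N+O(H+1)$ live registers. This is at most $(1+2\delta)N'+K(\delta)$ if $K(\delta)$ is large enough. Step 3 has $O(L)$ live registers besides those counted in Lemma~\ref{lem:handover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let agents $1$ and $2$ play $0$ and $1$. For $k=0,1,2,\ldots$ run a stage with $\delta=1/10$, $N=2^k$ and $N'=2^{k+1}$. By Lemma~\ref{lem:main}, an agent $n$ of stage $k$ has $n\le2+K(1/10)\,2^{k+1}$ and $e_n\le4\cdot2^{-k}$. Hence $e_n=O(1/n)$. The second assertion is Lemma~\ref{lem:two}.
\end{proof}

\section{Fitting the Protocol into a Window}
\label{sec:window}

To run a program within a nondecreasing window $w$, we renew each register just before it drops out of sight. If agent $n-\lfloor w(n)\rfloor$ is the last writer of a live register, then agent $n$ is a \emph{copier}: she repeats that action and stores it in the same register. Otherwise she carries out the next instruction. Copiers do not affect the joint law of the actions produced by the instructions.

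\begin{lemma}
\label{lem:copy}
Suppose that when this rule is first applied, the last writers of all live registers are inside the window. Then this remains true forever. Moreover, for every integer $W\le w(m)$, the number of copiers among agents $m,\ldots,m+W-1$ is at most the number of registers that are live when agent $m$ arrives.
\end{lemma}
\begin{proof}
Let $\ell(n)=n-\lfloor w(n)\rfloor$. An agent is the last writer of at most one register. So if all last writers are at least $\ell(n)$ before agent $n$ acts, then afterwards they are at least $\ell(n)+1\ge\ell(n+1)$. For $m\le n<m+W$ we have $\ell(n)<m$. A copier in this range therefore renews a register that was last written before $m$, and this can happen only once for each such register.
\end{proof}

We now let $N$ be almost as large as the window. Nearly all agents may then be copiers, so the stages are slow. We can afford this because $w(n)=o(n)$.

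\begin{proof}[Proof of Theorem~\ref{thm:window}]
By Lemma~\ref{lem:window-lower}, it remains to construct a protocol with $e_n\le(1+o(1))/w(n)$. Say that $\delta$ is \emph{admissible at $n$} if
\begin{equation}
\label{eq:admissible}
\frac{K(\delta)+1}{\delta}\ \le\ w(n)\ \le\ \frac{\delta^2n}{K(\delta)+1}.
\end{equation}
Since $w$ is regular, each $\delta\in(0,1/10]$ becomes admissible at some point, and once admissible it stays so.

Choose $n_1$ at which $\delta_1=1/10$ is admissible. Agent $n_1-1$ plays $1$ and all earlier agents play $0$. Agents $n_1-2$ and $n_1-1$ form the initial configuration, with $N_1=1$. From $n_1$ on we run stages under the copying rule. Let $n_k$ be the first agent of stage $k$. For $k\ge2$, put $\delta_k=\delta_{k-1}/2$ if this number is admissible at $n_k$, and $\delta_k=\delta_{k-1}$ otherwise. Stage $k$ uses $\delta=\delta_k$, $N=N_k$ and $N'=N_{k+1}$, where
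\[
N_{k+1}=\min\{2N_k,R_k\},\qquad R_k=\lfloor(1-4\delta_k)\,w(n_k)\rfloor.
\]
The sequence $R_k$ is positive and nondecreasing, so $N_k\le N_{k+1}\le2N_k$. An $(N_k,\delta_{k-1})$-good configuration is $(N_k,2\delta_k)$-good, so Lemma~\ref{lem:main} applies to every stage.

We first bound the length of stage $k$. Abbreviate $\delta=\delta_k$, $K=K(\delta_k)$ and $\bar w=w(n_k)$. By Lemma~\ref{lem:main} and~\eqref{eq:admissible}, the number of live registers is at most
\[
(1+2\delta)(1-4\delta)\bar w+K\ \le\ (1-2\delta)\bar w+K\ \le\ \lfloor\bar w\rfloor-\delta\bar w.
\]
Cut the stage into blocks of $\lfloor\bar w\rfloor$ agents. By Lemma~\ref{lem:copy}, each complete block carries out at least $\delta\bar w$ instructions. The stage has at most $KN_k\le K\bar w$ instructions, and so at most $K/\delta$ complete blocks. Using~\eqref{eq:admissible} again,
\[
n_{k+1}-n_k\le(K/\delta+1)\,\bar w\le\delta_kn_k.
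\]

In particular every stage ends. As $n_k\to\infty$, we get $\delta_k\to0$. Regularity gives $1\le w(n_{k+1})/w(n_k)\le n_{k+1}/n_k\to1$. Hence $R_k\sim w(n_k)$ and $R_{k+1}/R_k\to1$. The sequence $N_k$ cannot keep doubling forever, so $N_{k+1}=R_k$ for infinitely many $k$. Once $R_{k+1}\le2R_k$ holds for good, this equality passes from each $k$ to the next. It follows that $N_{k-1}\sim N_k\sim w(n)$, uniformly over $n_k\le n<n_{k+1}$.

Every register that is live at the end of a stage was written during that stage. So for $k\ge2$, an agent $n$ of stage $k$ plays an action produced by an instruction of stage $k$ or $k-1$. Lemma~\ref{lem:main} now gives $e_n\le(1+o(1))/w(n)$.
\end{proof}

\section{Two Ways to Save an Observation}
\label{sec:two}

With coins, dissent can be created when it is needed, so there is nothing to hand over. What remains is the challenge. It becomes monotone if we challenge the two possible values of the consensus alternately, as in~\cite{cover,dot}.

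\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Let $N=2^k$. Take the instructions of Step 1, with each leaf initialized by $u\gets\xi$ for a private coin $\xi$ that equals $1$ with probability $\min\{1,4/N\}$. When $c=0$, instruction~\eqref{eq:filter} reads $u\gets u\wedge y_{r_h}$. So in that case every instruction writes a copy of a flag, the AND or OR of two flags, or one of $\xi$, $0$ and $u\wedge s$.

In a \emph{challenge to $0$}, the agents apply these copies, ANDs and ORs directly to the actions, without reading $c$. For the last three kinds of instruction they play $c\vee\xi$, $c$ and $c\vee(u\wedge s)$, where $u$ now denotes the action. Everybody observes at most two agents. The final action at the root becomes the new consensus. If $c=1$, all these agents play $1$. If $c=0$, their actions are the flag values of Step 1, and the proof of Lemma~\ref{lem:challenge} gives the following bounds, conditionally on $c=0$.
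\begin{enumerate}
\item In state $0$, an agent at height $h$ errs with probability at most $2^h(4/N)16^{-h}\le4/N$. The new consensus is wrong with probability at most $1/(16N^4)$.
\item In state $1$, the new consensus is wrong only if all the coins are $0$, or some verdict is wrong on the path from the first leaf with $\xi=1$. This has probability at most $\exp(-4)+1/15<1/10$.
\end{enumerate}
A \emph{challenge to $1$} is the mirror image, with the labels of states, signals and actions interchanged.

Agent $1$ sets $c=0$, and round $k=0,1,\ldots$ consists of one challenge of each kind with $N=2^k$. In a given state, suppose that the consensus is wrong with probability $\gamma\le1/N^2$ before the round. Then it is wrong with probability at most $2/N^2$ between the challenges, and at most $\gamma/10+1/(16N^4)\le1/(2N)^2$ after them. By induction, every action of round $k$ is wrong with probability $O(2^{-k})$.

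For some integer $K$, round $k$ has between $2^k$ and $K2^k$ instructions and at most $K(k+1)$ live registers. In particular its agents have $n\ge2^k$. Apply the copying rule with $w(n)=2K\log_2(2n)$. By Lemma~\ref{lem:copy}, at least half of any $2K(k+1)$ consecutive agents of round $k$ carry out instructions. So the round has $O(2^k)$ agents, and $e_n=O(1/n)$.
\end{proof}

For part (b), states and actions are elements of $\ZZ_M$ with $M\ge3$. The signals are Bernoulli with distinct parameters $q_\theta\in(0,1)$, any two of which differ by at least $2\eps$. The gain is that an agent who sees two others disagree can now tell which of them is the dissenter. This parallels a result in universal algebra: on a finite set with at least three elements, idempotent operations can be composed from binary ones~\cite{quackenbush}. We give a direct argument.

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
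We first adapt the protocol of degree $3$, with $N'=2N$ in every stage. A flag of value $z\in\{0,1\}$ now holds the action $c+z$. Instruction~\eqref{eq:filter} is replaced by
\[
u\gets\bigvee_{r=0}^{m_h}\,(y_r\oplus y_{r+1})\wedge\big[\,|r/m_h-q_c|\ge\eps\,\big],
\]
computed one term at a time. This test wrongly passes a dissent from a correct consensus, or wrongly stops a dissent from an incorrect one, with probability at most $2\exp(-2m_h\eps^2)\le16^{-(h+1)}$. The new consensus is $c'=c+v$, and the agents of Step 2 play $c+v+x_j$. In Step 3, $b$ ranges over $\ZZ_M$.

A wrong consensus may now need several changes to reach $\theta$. Put $\Phi(\theta)=0$ and $\Phi(\theta-d)=8^d$ for $1\le d<M$, and let $A=8^M$. We maintain the bounds
\[
\EE_\theta\Phi(c)\le A/N^2,\qquad\Pr\nolimits_\theta[c=\theta,\ T=j]\le2/N,
\]
which hold at $N=1$ and imply $\Pr_\theta[c\ne\theta]\le A/N^2$. As in Lemma~\ref{lem:challenge}, a wrong consensus stays put with probability at most $1/15$, and a correct one moves with probability at most $1/(16N^4)$. Hence
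\[
\EE_\theta\Phi(c')\le\Big(\frac18+\frac1{15}\Big)\frac A{N^2}+\frac{8^{M-1}}{16N^4}\le\frac A{4N^2}.
\]
Inequality~\eqref{eq:nu} holds with $\nu=(2+A)/N$. Choose $L$ so that all point masses of the laws $\mathrm{Bin}(L,q_b)$ are at most $1/(4+2A)$. Every weight is then at most $1/N'$, and the argument of Lemma~\ref{lem:handover} gives $\Pr_\theta[c'=\theta,\ T'=i]\le2/N'$. As in Lemma~\ref{lem:main}, the stage has $O(N)$ instructions, and at any moment any given flag is raised with probability $O(1/N)$.

It remains to lower the degree. Every instruction that reads three registers reads $c$ and two flags $z,z'$, and its action depends only on $c$ and the integer $z+z'$. We replace it by four agents. The first two both observe the actions $c+z$ and $c+z'$. If these differ, exactly one of them is the other plus $1$, because $1\ne-1$ in $\ZZ_M$. So the first agent can play $c+\max(z,z')$ and the second can play $c+\min(z,z')$. The third observes the second and $c$, and plays $c-\min(z,z')$. The fourth observes the first and the third. The difference of their actions is $z+z'\in\{0,1,2\}$, and these three residues are distinct. She thus knows $z+z'$, hence $\max(z,z')$, hence $c$, and she plays the required action.

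The three extra agents are all correct when $c=\theta$ and $z=z'=0$. So a stage still has $O(N)$ agents, each with error $O(1/N)$, and $e_n=O(1/n)$.
\end{proof}

\end{document}
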